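# Log-Log Regret through Hidden Probing in Online Multi-step-ahead Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $H$-step-ahead predictor is told the next $H-1$ inputs of the system. We ask whether a learner can lower its regret by adding a probing signal to these inputs, when errors made during probing are charged like all others. For non-explosive single-input single-output systems of known order $n$, the answer depends on the zeros of the $H$-step innovation filter. Suppose the noise model is known. If the filter has at least $2n$ zeros in the open unit disc, the optimal regret with polynomially bounded probes is $\Theta(\log\log N)$. If it has fewer than $2n$ zeros in the closed disc, every learner has regret $\Omega(\log N)$. Near a double integrator, for example, predicting five steps ahead has exponentially smaller regret than predicting four. The favorable case occurs for all large $H$ when the largest Jordan block on the unit circle has size $\kappa\ge2$. If the noise model is also unknown, the optimal regret then has order $H^{2\kappa-2}\log N$, whereas every learner that does not probe pays at least order $H^{2\kappa-1}\log N$.

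**Index Terms:** Multi-step prediction, input design, minimax regret.

## I. Introduction

The Kalman filter of an unknown linear system can be learned online with polylogarithmic regret, even when the system is marginally stable [1], [2]. Guarantees of this kind also exist for nonstochastic disturbances [3]. For one-step prediction, a logarithm is the expected limit: Rissanen [4] showed that each unknown parameter of a Gaussian ARMA model costs order $\log N$.

The known results for multi-step prediction are also logarithmic at best. Lai and Ying [5] and Lai and Zhu [6] obtained $O(\log N)$ bounds for parametric models. Ing, Lin and Yu [7] computed the coefficient of $\log N$ for autoregressions with a unit root. Somalwar et al. [8] computed the corresponding $1/N$ excess risks for stable systems with white inputs. For partially observed, marginally stable systems with white inputs, Qian and Zheng [9] bound the regret by order $H^{4\kappa+1}\log^7N$, up to factors logarithmic in $H$. They also express the $H$-step innovation as a finite filter of the one-step innovations.

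The algorithm in [9] generates its own inputs, which raises the question of whether other inputs would do better. Input design usually trades estimation accuracy against signal power [10], [11]. Here the price of an experiment is the prediction error it causes. For $H=1$, an input is informative only to the extent that its effect is hard to predict. We show that for $H>1$ an input can be highly informative while its effect is easy to predict.

Our contributions are the following. First, we give a learner that identifies the plant in short bursts, each of which costs bounded regret (Theorem 1). The bursts excite the non-minimum-phase zeros of the innovation filter of [9]. Second, we prove that the resulting $\log\log N$ rate is optimal and that the required number of zeros, $2n$, cannot be reduced (Theorem 2). Third, we show that Jordan blocks on the unit circle supply these zeros, and we determine the optimal power of $H$ when the noise model is unknown (Theorem 3).

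Hiding a growing signal in the zeros of a filter is the idea behind zero-dynamics attacks [12], and our bursts are noncausal stable inverses as in [13]. To our knowledge, neither idea has been used to reduce prediction regret. Unlike [9], we assume scalar signals, a known order and known compact parameter sets.

*Notation:* The delay operator is $z$, and $[f]_{<H}$ is the part of a power series of degree below $H$. The Euclidean norm of a vector, or of the coefficients of a polynomial, is $|\cdot|$. We write $|v|_V^2=v^{\mathsf T}Vv$, $\|x\|_t^2=\sum_{i\le t}|x_i|^2$ and $\|f\|_\infty=\max_{|z|=1}|f(z)|$. Zeros are counted with multiplicity. Positive constants $M,\mu$ may change between lines and may depend on $H$ and the parameter sets, but not on time. We write $X=O_*(x)$ if $(\mathbb E|X|^q)^{1/q}\le M_qx$ for every finite $q\ge1$, uniformly in time and in the parameters. By Hölder's inequality, such bounds can be multiplied.

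## II. Preliminaries and Problem Statement

### A. Linear stochastic system in innovation form

The steady-state Kalman filter represents the system as
$$\hat x_{t+1}=A\hat x_t+Bu_t+Le_t,\qquad y_t=C\hat x_t+e_t,\qquad \hat x_1=0\in\mathbb R^n .$$
The innovations $e_t$ are i.i.d., normalized to $\mathcal N(0,1)$, and all signals vanish for $t\le0$. Put
$$a=\det(I-zA),\qquad b=a\,zC(I-zA)^{-1}B,\qquad c=\det(I-z(A-LC)).$$
Then $ay=bu+ce$, that is,
$$y_t=\theta^{\mathsf T}\phi_t+\varepsilon_t,\qquad \varepsilon=ce,$$
where $\theta=(a_1,\dots,a_n,b_1,\dots,b_n)$ and $\phi_t=(-y_{t-1},\dots,-y_{t-n},u_{t-1},\dots,u_{t-n})$. We call $\theta$ the *plant* and $c$ the *noise model*. ARX systems have the known noise model $c=1$.

**Assumption 1.** The learner knows compact sets $\Theta\subset\mathbb R^{2n}$ and $\mathcal C\subset\mathbb R^n$ containing $\theta$ and $c$. Throughout $\Theta\times\mathcal C$, we have $\rho(A)\le1$ and $\rho(A-LC)<1$, and $(A,B,C)$ is minimal.

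For a scalar sequence $s$, let $\sigma_t(s)=(s_{t-1},\dots,s_{t-2n})$. The noise-free trajectory $u=as$, $y=bs$ has regressor $S\sigma_t(s)$, where $S$ is the Sylvester matrix of $(a,b)$. Minimality makes $S$ invertible.

Write $1/a=\sum_i\alpha_iz^i$, so that $|\alpha_i|\le(i+1)^{n-1}$, and define
$$\Gamma_H=|(\alpha_{H-1},\dots,\alpha_{H-n})|.$$
This vector is the $(H-1)$th power of the companion matrix applied to a cyclic vector. Hence $\Gamma_H\asymp H^{\kappa-1}$ when $\rho(A)=1$, where $\kappa$ is the size of the largest Jordan block on the unit circle.

### B. Problem statement

The input is $u_t=\xi_t+\nu_t$. The i.i.d. $\mathcal N(0,1)$ sequence $\xi$, independent of $e$, is the input used in [9]. The *probe* $\nu$ is chosen by the learner, with $\nu_t=0$ for $t<H$.

At time $k\ge1$, the learner observes $y_k$, commits to $\nu_{k+H-1}$, observes $\xi_{k+H-1}$, and issues a prediction $\tilde y_{k+H}$. Let $\mathcal F_k$ be its information at that point, including any random seed. A learner is *admissible* if $|\nu_t|$ is bounded by a fixed polynomial in $t$, so that the experiment remains non-explosive.

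The benchmark $\bar y_{k+H}=\mathbb E[y_{k+H}\mid\mathcal F_k]$ uses the true parameters. Its error is the $H$-step innovation of [9]:
$$y_{k+H}-\bar y_{k+H}=(\psi e)_{k+H},\qquad \psi=[c/a]_{<H}=1+\sum_{i=1}^{H-1}CA^{i-1}Lz^i .$$
The regret is
$$\mathcal R_N=\sum_{k=1}^N(y_{k+H}-\tilde y_{k+H})^2-\sum_{k=1}^N(y_{k+H}-\bar y_{k+H})^2 .$$
Since $(\psi e)_{k+H}$ is independent of $\mathcal F_k$, we have $\mathbb E\mathcal R_N=\mathbb E\mathcal L_N$, where $\mathcal L_N=\sum_{k\le N}(\tilde y_{k+H}-\bar y_{k+H})^2$. We ask how slowly
$$\mathcal R_N^{\max}=\sup_{\Theta\times\mathcal C}\mathbb E\mathcal R_N$$
can grow for an admissible learner.

## III. Main Results

### A. Inputs that are hidden from the prediction error

Given estimates $(\hat\theta,\hat c)$, set $\hat\psi=[\hat c/\hat a]_{<H}$. The plug-in predictor is
$$\hat y_{k+H}=y_{k+H}-\big(\hat c^{-1}\hat\psi(\hat ay-\hat bu)\big)_{k+H}.\tag{1}$$
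It uses only $\mathcal F_k$, because $1-\hat\psi\hat a/\hat c$ is divisible by $z^H$ and $\hat b$ by $z$.

**Lemma 1.** With $\Delta=\hat\theta-\theta$,
$$\hat y_{k+H}-\bar y_{k+H}=\big(\hat c^{-1}\hat\psi\,\Delta^{\mathsf T}\phi\big)_{k+H}+\big(\hat c^{-1}(\psi\hat c-\hat\psi c)e\big)_{k+H}.\tag{2}$$
If $\hat a=a$ and $\delta=\hat c-c$, then $\psi\hat c-\hat\psi c$ is supported in degrees $H,\dots,H+n-1$. Its $z^H$ coefficient is $\sum_{i=1}^n\delta_i\alpha_{H-i}$. Its norm is at most $\Gamma_H|\delta|$ times a constant depending only on $n$.

*Proof.* Substituting $\hat ay-\hat bu=ce-\Delta^{\mathsf T}\phi$ in (1) gives (2). If $\hat a=a$, then
$$\psi\hat c-\hat\psi c=c\,[\delta/a]_{\ge H}-\delta\,[c/a]_{\ge H}.$$
The left side has degree below $H+n$, and $\delta(0)=0$. Only the $\alpha_i$ with $H-n\le i<H+n$ occur, and the recursion $a\cdot(1/a)=1$ bounds them by a multiple of $\Gamma_H$. ∎

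The data reveal $\Delta^{\mathsf T}\phi$, but the learner is charged only for its image under $\hat\psi$. If $\hat\psi(\zeta)=0$ with $|\zeta|<1$, the signal $\zeta^{-t}$ grows exponentially and is annihilated by $\hat\psi$. Each such zero lets the learner measure one of the $2n$ plant directions almost for free. We therefore define
$$m_H=\text{the number of zeros of }\psi\text{ in }|z|<1 .$$

### B. Online learning and regret guarantee

Suppose $m_H\ge2n$ throughout $\Theta\times\mathcal C$. By compactness, there is $\varrho_0<1$ such that every $\psi$ has at least $2n$ zeros in $|z|\le\varrho_0$. Fix $\varrho<1$ larger than $\varrho_0$ and than every $\rho(A-LC)$. For a large integer $T_0$, set
$$T_{j+1}=T_j^2,\qquad \Lambda_j=T_j^{n+1},\qquad \ell_j=\Big\lceil\frac{\log\Lambda_{j+1}}{\log(1/\varrho)}\Big\rceil,\qquad k_j=T_j-\ell_j-H .$$

**Algorithm 1 (prediction with hidden probing).** Start from any $\hat\theta_0\in\Theta$. The probe is $\nu=\sum_{j\ge0}\nu^{(j)}$.

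1. *Design burst $j$.* At time $k_j$, let $g$ be the monic factor of $\hat\psi_{k_j}$ containing its zeros in $|z|\le\varrho_0$. Expand $z^{\deg g}/g(z)=\sum_{t\le0}h_tz^t$. Put $p_t=\Lambda_{j+1}h_{t-T_j}$ for $T_j-\ell_j<t\le T_j$, and $p_t=0$ otherwise.

2. *Estimate the plant.* For $k_j<k\le T_j-H$, take
$$\hat\theta_k\in\arg\min_{\vartheta\in\Theta}\ \Lambda_j^2|\vartheta-\hat\theta_{k_j}|^2+\sum_{T_j-\ell_j<t\le k}(y_t-\vartheta^{\mathsf T}\phi_t)^2 .$$
At all other times keep $\hat\theta_k=\hat\theta_{k-1}$.

3. *Apply and stop the burst.* With $\hat a$ taken from $\hat\theta_{T_j-H}$, let
$$\hat s^{(j)}=\mathbf 1_{\{t\le T_j\}}\,\hat a^{-1}p,\qquad \nu^{(j)}=\hat a\,\hat s^{(j)} .$$
This is implementable because $\nu^{(j)}=p$ up to time $T_j$, whatever $\hat a$ is. The next $n$ values steer the estimated burst response to zero, and later values vanish.

4. *Estimate the noise model.* Compute the sample autocovariances at lags $0,\dots,n$ of the residuals $y_t-\hat\theta_t^{\mathsf T}\phi_t$, $t\le k$. Let $\hat c_k\in\mathcal C$ have the closest autocovariances in Euclidean norm.

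5. *Predict.* Use (1) with $(\hat\theta_k,\hat c_k)$.

**Theorem 1.** Suppose Assumption 1 holds and $m_H\ge2n$ throughout $\Theta\times\mathcal C$. Algorithm 1 has $|\nu_t|\le Mt^{2n+2}$, and the following hold for $N\ge16$.

1. If $c$ is known, then $\mathcal R_N^{\max}\le M\log\log N$. Moreover, $\mathcal R_N=O((\log\log N)^{1+\epsilon})$ almost surely for every $\epsilon>0$.
2. In general, $\mathbb E\mathcal R_N\le M\log\log N+M_0\Gamma_H^2\log N$, where $M_0$ depends only on $n$ and $\mathcal C$.
3. If $c$ is known and $\rho(A)<1$ throughout $\Theta$, then for every $\epsilon\in(0,1)$ a retuned algorithm satisfies part 1 with $\sum_{t\le T}\nu_t^2\le MT^{1+\epsilon}$. Here $M$ depends on $\epsilon$.

### C. Optimality of the rate and of the zero count

**Theorem 2.** Suppose Assumption 1 holds, $c$ is known, and $\Theta$ has an interior point $\theta_0$. Every admissible learner satisfies the following.

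1. $\liminf_N\mathcal R_N^{\max}/\log\log N>0$.
2. If $\psi$ at $\theta_0$ has fewer than $2n$ zeros in $|z|\le1$, then $\liminf_N\mathcal R_N^{\max}/\log N\ge\mu$, with $\mu>0$ independent of the learner.
3. If $T^{-1}\sum_{t\le T}\nu_t^2$ is bounded by a constant, then $\liminf_N\mathcal R_N^{\max}/\log N>0$.

Part 2 applies whenever $H\le2n$. Part 3 shows that sublogarithmic regret needs probes of unbounded average power, so the energy exponent in Theorem 1(3) is sharp.

### D. Jordan blocks and scaling with the horizon

**Theorem 3.** Fix a system as in Assumption 1 with $\rho(A)=1$ and $\kappa\ge2$. Then $m_H/H\to1$ as $H\to\infty$.

Moreover, there are $\mu_1,M_1>0$, independent of $H$, with the following property. Let $H$ be large, and let $\epsilon>0$ be small enough depending on $H$. Let $\Theta$ consist of the plants with $\rho(A)\le1$ within distance $\epsilon$ of $\theta$, and let $\mathcal C$ be the closed $\epsilon$-ball around $c$. Then, for all large $N$:

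1. Algorithm 1 has $\mathcal R_N^{\max}\le M_1H^{2\kappa-2}\log N$.
2. Every learner has $\mathcal R_N^{\max}\ge\mu_1H^{2\kappa-2}\log N$.
3. Every learner with $\nu=0$ has $\mathcal R_N^{\max}\ge\mu_1H^{2\kappa-1}\log N$.

## IV. Technical Proofs

### A. Proof of Theorem 1

Fix a burst and abbreviate $T=T_j$, $\ell=\ell_j$, $\lambda=\Lambda_j$ and $\Lambda=\Lambda_{j+1}=\lambda^2$. Write $\Delta_k=\hat\theta_k-\theta$. Since $|h_t|\le M\varrho^{|t|}$, we have $|\hat s_t^{(j)}|\le M\Lambda\varrho^{T-t}$. This gives the bound on $\nu$.

We compare the burst with its untruncated version $p_t^\circ=\Lambda h_{t-T}$, $t\in\mathbb Z$, whose noise-free regressor is $\phi_t^\circ=S\sigma_t(a^{-1}p^\circ)$. The next lemma is proved in Appendix A.

**Lemma 2.** For $t\le T$, we have $|\phi_t^\circ|\le M\Lambda\varrho^{T-t}$ and $(g\phi^\circ)_t=0$. Also $|g(0)|\ge\mu$ and $\sum_{t\le T-H}\phi_t^\circ\phi_t^{\circ\mathsf T}\succeq\mu\Lambda^2I$.

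The remainder $\eta=\phi-\phi^\circ$ is the response to three sources: $(\xi,e)$, the earlier bursts, and $p-p^\circ$. For $t\le T$, the first contributes $O_*(T^n)$. The third contributes at most $M\ell^{n-1}$, since $\Lambda\varrho^\ell\le1$. For the same reason, $\sum_{t\le T-\ell}|\phi_t^\circ|^2\le M$.

Comparing the least-squares objective at $\hat\theta_k$ and at $\theta$ gives
$$|\Delta_k|_{V_k}^2\le2\Delta_k^{\mathsf T}G_k,\qquad V_k=\lambda^2I+\sum\phi_t\phi_t^{\mathsf T},\qquad G_k=\lambda^2\Delta_{k_j}+\sum\phi_t\varepsilon_t.\tag{3}$$
Here and in steps 1 and 3, unmarked sums run over $T-\ell<t\le k$.

*1) Accuracy at the end of a burst.* Take $k=T-H$. The earlier bursts have total $\ell^1$ norm at most $M\lambda$, so $\eta_t=O_*(\lambda T^n)$. Since $\Theta$ is bounded,
$$\sum|\eta_t|^2=O_*(\Lambda^2/T),\qquad G_k=O_*(\Lambda).$$
By Lemma 2 and Markov's inequality, $V_k\succeq\mu\Lambda^2I$ outside an event whose probability decays faster than every power of $T$. We use (3) off that event and boundedness of $\Theta$ on it. This gives
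$$\Delta_{T_j-H}=O_*(1/\Lambda_{j+1})\quad\text{for all }j.\tag{4}$$

*2) The state left by a burst.* We have
$$a^{-1}\nu^{(j)}=\hat s^{(j)}+a^{-1}(\hat a-a)\hat s^{(j)} .$$
By (4), the last term is $O_*(t^{n-1})$ at time $t$. At most $t$ bursts have started by then, so
$$|\phi_t|\le O_*(t^n)+M\sum_j\Lambda_{j+1}\varrho^{|t-T_j|}\mathbf 1_{\{T_j-\ell_j<t\le T_j+2n\}}.\tag{5}$$
Applying the same decomposition to the earlier bursts improves the bound on $\eta$:
$$\sum_{i\ge0}\varrho^i|\eta_{t-i}|=O_*(T^n),\qquad k_j<t\le T.\tag{6}$$

*3) Accuracy during a burst.* Let $k_j<k\le T-H$ and $V_k^\circ=\lambda^2I+\sum_{t\le k}\phi_t^\circ\phi_t^{\circ\mathsf T}$. Then
$$V_k^\circ\preceq\Big(M+2\lambda^{-2}\sum|\eta_t|^2\Big)V_k,$$
and the scalar factor is $O_*(1)$ by (6).

Split $G_k=\lambda^2\Delta_{k_j}+\sum\eta_t\varepsilon_t+\sum\phi_t^\circ\varepsilon_t$. In the $(V_k^\circ)^{-1}$ norm, the first term is $O_*(1)$ by (4), or trivially if $j=0$. The second is $O_*(\ell T^n/\lambda)$.

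For the third, note that $\phi^\circ$ is $\mathcal F_{k_j}$-measurable. The $\varepsilon_t$ in the sum are independent of $\mathcal F_{k_j}$, because $H>m_H\ge2n$. The third term is thus conditionally centered Gaussian, with covariance at most $\|c\|_\infty^2V_k^\circ$. Now (3) yields
$$|\Delta_k|_{V_k^\circ}=O_*(1),\qquad\text{and in particular}\qquad\Delta_k=O_*(1/\lambda).\tag{7}$$

*4) The noise model.* The residual at time $t$ differs from $\varepsilon_t$ by $\Delta_t^{\mathsf T}\phi_t$. For $k_j<t\le T_j-H$, this is $O_*(1)$ by (6) and (7). For $T_j-H<t\le k_{j+1}$, it is $O_*(1/t+\varrho^{|t-T_j|})$ by (4) and (5). The sample autocovariances therefore differ from those of $\varepsilon$ by $O_*(\log(2k)/k)$. Those of the $n$-dependent sequence $\varepsilon$ have error $O_*(k^{-1/2})$, with constants independent of $H$.

On $\mathcal C$, the polynomial $c$ is a Lipschitz function of its autocovariances. Indeed, on the unit circle $|c(z)|$ is bounded above and below, and $\log c$ is the positive-frequency part of $\log|c(z)|^2$. Consequently,
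$$|\hat c_k-c|\le O_*(k^{-1/2})+O_*(\log(2k)/k),\tag{8}$$
where the constants in the first term depend only on $n$ and $\mathcal C$.

*5) Summing the errors.* Let $D_k$ be the first term of (2). Suppose first that $k_j<k\le T-H$, and put $x_t=\Delta_k^{\mathsf T}\phi_t^\circ$. By (7), $\|x\|_k=O_*(1)$. The recursion $gx=0$ and the bound $|g(0)|\ge\mu$ extend this to $\|x\|_{k+H}=O_*(1)$.

Since $g$ divides $\hat\psi_{k_j}$,
$$\hat\psi_kx=(\hat\psi_k-\hat\psi_{k_j})x\quad\text{up to time }T .$$
By (4), (7) and (8), $|\hat\psi_k-\hat\psi_{k_j}|=O_*(T^{-1/2})$. The contribution of $\eta$ to $D_k$ is $O_*(T^n/\lambda)$. Hence $D_k=O_*(T^{-1/2})$ on these $\ell$ steps.

For $T_j-H<k\le k_{j+1}$, the bounds (4) and (5) give
$$D_k=O_*\big(k^n/\Lambda_{j+1}+\varrho^{|k-T_j|/2}\big).$$
Thus $\sum_{k_j<k\le k_{j+1}}\mathbb ED_k^2\le M$.

In the second term of (2), replacing $\hat a_k$ by $a$ changes the value by at most $|\Delta_k|\,O_*(1)$. The mean squares of these changes also sum to at most $M$ over $(k_j,k_{j+1}]$. What remains is zero if $c$ is known. Otherwise, Lemma 1 and (8) bound its mean square by $M_0\Gamma_H^2/k+M\log^2(2k)/k^2$.

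There are $O(\log\log N)$ bursts up to time $N$, and the steps $k\le k_0$ cost a constant. This proves both bounds in expectation.

*6) The almost-sure bound.* Apply Markov's inequality and Borel–Cantelli to the nondecreasing sequence $\mathcal L_N$ along $\log\log N\approx2^i$. This gives $\mathcal L_N=O((\log\log N)^{1+\epsilon})$. The difference $\mathcal R_N-\mathcal L_N$ is a sum of $H$ martingale transforms of $e$, each with predictable variation at most $M\mathcal L_N$. By the martingale strong law, it is $o(\mathcal L_N)+O(1)$.

*7) Stable plants.* Take $T_{j+1}=\lceil T_j^{1+\epsilon}\rceil$ and $\Lambda_j=T_j^{1/2}$. Choose $\varrho$ also larger than every $\rho(A)$, and omit the ridge term at the last update $k=T_j-H$.

Earlier bursts now decay exponentially, so (6) holds from the outset with $O_*(1)$ on the right. In step 1 we get $\sum|\eta_t|^2=O_*(\ell)$ and $G_k=O_*(\Lambda)$. This proves (4), and (4) implies (7) at the last update. Steps 2, 3, 5 and 6 then apply with $t^n,T^n,k^n$ replaced by $1$, since $T_{j+1}/\Lambda_{j+1}^2=1$. Burst $j$ has energy at most $M\Lambda_{j+1}^2\le MT_j^{1+\epsilon}$. ∎

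### B. Proof of Theorem 2

Interior points of $\Theta$ have $\rho(A)<1$. The plants for which $\psi$ vanishes somewhere on the unit circle lie in a proper algebraic set. Indeed, they annul the resultant of $\psi$ and $z^{H-1}\psi(1/z)$, which is a polynomial in $a$ and is nonzero at $a=c$.

We can therefore choose a small closed ball $\mathcal B\subset\Theta$ of stable plants, near $\theta_0$, on which $\psi$ has no zeros on the circle. In part 2 we can also arrange $m_H<2n$ on $\mathcal B$.

*1) Bayesian reduction.* Give $\theta$ a Gaussian prior on $\mathbb R^{2n}$ with precision $J_0$ and $\mathbb P(\theta\notin\mathcal B)\le\pi_*/4$, where $\pi_*=9^{-H}/4$. With $\varphi=c^{-1}\phi$, we have $c^{-1}y=\theta^{\mathsf T}\varphi+e$. For any learner, the posterior given $\mathcal F_k$ is therefore Gaussian with precision
$$J_k=J_0+\sum_{t\le k}\varphi_t\varphi_t^{\mathsf T}.$$
By (1), $\bar y_{k+H}=f_k(\theta)$ for a polynomial $f_k$ of degree at most $H$ with $\mathcal F_k$-measurable coefficients.

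A polynomial $P$ of degree at most $H$ in a Gaussian vector with precision $J$ satisfies
$$\mathbb EP^4\le9^H(\mathbb EP^2)^2,\qquad \mathbb E|\nabla P|_{J^{-1}}^2\le H\operatorname{Var}P .$$
These follow from hypercontractivity and the Hermite expansion, respectively [14]. Let $\pi_k=\mathbb P(\theta\notin\mathcal B\mid\mathcal F_k)$. On $\{\pi_k\le\pi_*\}$, the two inequalities and Cauchy–Schwarz give
$$\mathbb E\big[(f_k-\tilde y_{k+H})^2\mathbf 1_{\mathcal B}\mid\mathcal F_k\big]\ge\tfrac12\mathbb E\big[(f_k-\tilde y_{k+H})^2\mid\mathcal F_k\big]\ge\tfrac1{2H}\mathbb E\big[|\nabla f_k|^2_{J_k^{-1}}\mid\mathcal F_k\big].$$
By the martingale maximal inequality, the event $\mathcal E=\{\theta\in\mathcal B,\ \sup_k\pi_k\le\pi_*\}$ has probability at least $1/2$. Summing over $k$, we obtain
$$\mathcal R_N^{\max}\ge\frac1{2H}\mathbb E[\mathbf 1_{\mathcal E}Y_N],\qquad Y_N=\sum_{k\le N}|\nabla f_k(\theta)|^2_{J_k^{-1}} .$$
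By Fatou's lemma, it suffices to bound $Y_N$ from below almost surely, for each fixed $\theta\in\mathcal B$.

*2) Removing the noise.* Put $s=(ac)^{-1}u$ and $\sigma_t=\sigma_t(s)$. Then $c^{-1}u=as$ and $c^{-1}y=bs+a^{-1}e$. Together with (2), this gives
$$S^{-1}\varphi_t=\sigma_t+\chi_t,\qquad S^{-1}\nabla f_k(\theta)=X_{k+H},\qquad X=\psi\sigma+\chi',$$
where $\chi,\chi'$ are stable causal filters of $e$ alone. Almost surely, $\|\chi\|_T^2+\|\chi'\|_T^2\le MT$ for large $T$.

The next lemma, proved in Appendix B, says that a probe cannot cancel the excitation supplied by $\xi$. It is in the spirit of [15].

**Lemma 3.** Almost surely, for all large $T$, both $\sum_{T<t\le2T}\sigma_t\sigma_t^{\mathsf T}$ and $\sum_{T<t\le2T}X_tX_t^{\mathsf T}$ are at least $\mu TI$. The constant $\mu$ is uniform over $\mathcal B$ and over admissible learners.

Define
$$U_t=I+\sum_{i\le t}\sigma_i\sigma_i^{\mathsf T},\qquad K_N=\sum_{t\le N}|(\psi\sigma)_t|^2_{U_{t-1}^{-1}},\qquad K_N'=\sum_{t\le N}|X_t|^2_{U_{t-1}^{-1}} .$$
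By Lemma 3, eventually $U_k\succeq\mu kI$, and hence $S^{-1}J_kS^{-\mathsf T}\preceq MU_k\preceq MU_{k+H-1}$. Thus $Y_N\ge\mu K_N'-O(1)$, where the $O(1)$ term may be random.

For large $i$, Lemma 3 also shows that the block $(2^{i-1},2^i]$ contributes to $K'$ at least
$$\mu\,2^i/\lambda_{\min}(U_{2^i}).\tag{9}$$
On the following block, $\sum|\chi_t'|^2_{U_{t-1}^{-1}}\le M2^i/\lambda_{\min}(U_{2^i})$. The noise in each block is therefore controlled by the preceding block, and $K_N\le MK_N'+O(1)$. We conclude that
$$Y_N\ge\mu K_N-O(1).\tag{10}$$

*3) A deterministic potential inequality.* Upper bounds on regret usually control sums such as $K_N$ by a log-determinant [16]. We need an inequality in the opposite direction, with a filter in the numerator.

**Lemma 4.** Let $\psi(0)=1$ and $\deg\psi<H$, and suppose $\psi$ has no zeros on the unit circle. Let $s$ be any real sequence vanishing for $t\le0$, and define $U_t,K_N$ as above.

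1. If $t^{1/2}\le\|s\|_t^2\le t^\gamma$ for some $\gamma$ and all large $t$, then $\liminf K_N/\log\log N>0$.
2. If $\psi$ has fewer than $2n$ zeros in the unit disc, then $\log\lambda_{\min}(U_N)\le M(1+K_N)$. The constant is independent of $s$ and locally uniform in $\psi$.

Parts 1 and 2 of the theorem follow from (10), Lemmas 3 and 4, and admissibility. In part 3, stability gives $U_T=O(T)$ almost surely. By (9), each dyadic block then contributes a positive constant to $K_N'$. ∎

### C. Proof of Lemma 4

Shift $s$ by one step, so that $\sigma_t=(s_t,\dots,s_{t-2n+1})$. Identify vectors with complex polynomials $q$ of degree below $2n$. The quadratic form of $U_t$ and the terms of $K_N=\sum_{t\le N}d_t$ are
$$U_t(q)=|q|^2+\|qs\|_t^2,\qquad d_t=\sup_{q\ne0}\frac{|(\psi qs)_t|^2}{U_{t-1}(q)} .$$
Choose $\tau<1$ and $\delta>0$ such that $|\psi(z)|\ge\delta$ on $\tau\le|z|\le1/\tau$.

**Part 1.** Let $T$ be large and $T'=\lceil T^{3\gamma}\rceil$. Polynomial growth gives a time $t\in[T',2T'-H]$ with
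$$\|s\|_{t+H}^2-\|s\|_t^2\le\frac{\delta^2}{4\|\psi\|_\infty^2}\|s\|_t^2 .$$
The sequence $\psi(s\mathbf 1_{\le t})$ ends before time $t+H$. By Parseval's identity, its norm is at least $\delta\|s\|_t$. Hence $\|\psi s\|_{t+H}\ge\frac\delta2\|s\|_t$, whereas $\|\psi s\|_T=o(\|s\|_t)$.

Taking $q=1$ gives $\sum_{T<i\le2T'}d_i\ge\mu$. There are order $\log\log N$ disjoint intervals of this form below $N$.

**Part 2.** Let $m<2n$ be the number of zeros in the disc. Let $\mathcal Q$ be the compact set of monic polynomials of degree at most $m$ with all zeros in $|z|\le\tau$, including the constant $1$. Define
$$\Phi_t=\min_{q\in\mathcal Q}U_t(q).$$
This potential is nondecreasing, with $\Phi_0=1$ and $\Phi_t\ge\lambda_{\min}(U_t)$. We establish four properties.

*(a) $\Phi_t\le M(1+d_t)\Phi_{t-1}$.* For a minimizer $q$ at time $t-1$, use
$$(qs)_t=(\psi qs)_t-\sum_{i\ge1}\psi_i(qs)_{t-i}.$$

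*(b) For all $q$ and $\ell\ge0$,*
$$\|qs\|_{t-\ell}\le M\tau^{\ell/2}\|qs\|_t+M|q|\Phi_t^{1/2}.$$
Let $q_*$ be a minimizer at time $t$, and put $x=(qs)\mathbf 1_{\le t}$. Then $\|q_*x\|_t\le M|q|\Phi_t^{1/2}$. After time $t$, the sequence $q_*x$ is supported in $(t,t+m]$ and bounded by $M\|qs\|_t$. The claim follows by applying the anticausal inverse of $q_*$, whose $i$th coefficient is at most $M\tau^{i/2}$.

*(c) If $W\ge1$ and*
$$\|\psi qs\|_t\le\tfrac\delta2\|qs\|_t+W|q|\quad\text{for all }q,\tag{11}$$
*then $\Phi_t\le MW^2$.*

Factor $\psi=\psi_{\rm in}\psi_{\rm out}$, where $\psi_{\rm in}=\prod_{i=1}^m(z-\zeta_i)/(1-\bar\zeta_iz)$ collects the zeros in the disc. Then $|\psi_{\rm out}(z)|\ge\delta$ on the closed disc. Choose $q\ne0$ of degree at most $m$ such that the generating polynomial of
$$x=(\psi_{\rm out}qs)\mathbf 1_{\le t}$$
is divisible by $\prod_i(1-\bar\zeta_iz)$. This imposes $m$ linear conditions on $m+1$ coefficients, and it is where we need $m<2n$.

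The sequence $\psi_{\rm in}x$ then ends by time $t$. Since $\psi_{\rm in}$ is an isometry,
$$\|\psi qs\|_t=\|x\|_t\ge\delta\|qs\|_t .$$
With (11), this gives $\|qs\|_t\le MW|q|$.

We now remove the zeros of $q$ outside $|z|\le\tau$, keeping an inequality of this form. Write $q=(z-\zeta)q_1$, so that $|q|\le(1+|\zeta|)|q_1|$. If $|\zeta|>1/\tau$, then $\|qs\|_t\ge(|\zeta|-1)\|q_1s\|_t$. If $\tau<|\zeta|\le1/\tau$, dividing $\psi$ by $z-\zeta$ gives
$$\delta\|q_1s\|_t\le\|\psi q_1s\|_t+M\|qs\|_t,$$
and we apply (11) to $q_1$. In both cases $\|q_1s\|_t\le MW|q_1|$. After at most $m$ removals we reach a multiple of an element of $\mathcal Q$, which proves (c).

*(d) If $\sum_{t_0<t\le t_1}d_t\le\delta^2/16$, then $\Phi_{t_1}\le M\Phi_{t_0}$.*

Fix $\ell$ so that the factor $M\tau^{\ell/2}$ in (b) is at most $\delta/(4\|\psi\|_\infty)$. If $t_1\le t_0+\ell$, use (a). Otherwise, (b) at time $t_0+\ell$ gives, for every $q$,
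$$\|\psi qs\|_{t_1}\le\|\psi\|_\infty\|qs\|_{t_0}+\tfrac\delta4U_{t_1}(q)^{1/2}\le\tfrac\delta2\|qs\|_{t_1}+M|q|\Phi_{t_0+\ell}^{1/2}.$$
By (c), $\Phi_{t_1}\le M\Phi_{t_0+\ell}$. Applying (a) $\ell$ times proves (d).

Finally, partition $\{1,\dots,N\}$ by closing a block as soon as its sum of $d_t$ exceeds $\delta^2/16$. There are at most $1+16K_N/\delta^2$ blocks. Apply (a) to the last step of each block and (d) to the rest. Since $\log(1+d_t)\le d_t$, we get $\log\Phi_N\le M(1+K_N)$. ∎

### D. Proof of Theorem 3

In this proof, $M$ and $\mu$ do not depend on $H$.

*1) Counting zeros.* For $H>n$, write $a\psi=c-z^Hf$ with $\deg f<n$. At a multiple zero $\omega$ of $a$ on the unit circle,
$$f'(\omega)=\omega^{-H}\big(c'(\omega)-Hc(\omega)/\omega\big),$$
so $|f|\ge\mu H$. Each zero $\zeta$ of $\psi$ in the disc satisfies $\zeta^Hf(\zeta)=c(\zeta)$. Therefore
$$\log(1/|\zeta|)\le(\log|f|+M)/H .$$
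By Jensen's formula, the sum of these logarithms is the mean of $\log|F(z)|$ on the unit circle, where
$$F(z)=z^{H+n-1}c(1/z)-f^*(z),\qquad f^*(z)=z^{n-1}f(1/z).$$
Choose $R\in[1/4,1/2]$ at distance at least $1/(8n)$ from the moduli of the zeros of $f^*$. On $|z|=R$, we have $|F(z)|\ge\mu|f|-M$. Circular means of $\log|F(z)|$ are nondecreasing in the radius, so for large $H$,
$$H-1\ge m_H\ge H\,\frac{\log|f|-M}{\log|f|+M}.$$
Thus $m_H/H\to1$. The condition $m_H\ge2n$ is open and $\Gamma_H$ is continuous in $a$. The constant $M_0$ can be kept fixed as $\mathcal C$ shrinks, so part 1 follows from Theorem 1(2).

*2) Lower bounds.* We use Le Cam's two-point method. Take a segment in the parameter set, and two points on it at distance $\epsilon_0/\sqrt k$. Let $P,P'$ be their laws on $\mathcal F_k$, and let $D$ be the difference of their optimal predictions.

Suppose the Kullback–Leibler divergence is at most $1/8$, and $D$ is centered Gaussian under $P$ with variance at least $v/k$. By Pinsker's inequality, the two excess risks at time $k$ sum to at least
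$$\tfrac12\int D^2\min(dP,dP')\ge\frac v{8k}\Big(0.6-\frac14\Big).$$
Averaging along the segment gives mean excess risk at least $\mu v/k$ for all large $k$. Hence $\mathcal R_N^{\max}\ge\mu v\log N$ for large $N$.

For part 2, keep $\theta$ fixed and move $c$ in the direction $(\alpha_{H-1},\dots,\alpha_{H-n})$. Whatever the probe, the divergence is
$$\tfrac12\sum_{t\le k}\mathbb E\big((c/c'-1)e\big)_t^2\le M\epsilon_0^2 .$$
By Lemma 1, $D$ is a fixed linear function of $e$ whose $e_k$ coefficient has modulus $\epsilon_0\Gamma_H/\sqrt k$. A small constant $\epsilon_0$ thus gives $v=\mu H^{2\kappa-2}$.

For part 3, move only $b_1$. Since $u=\xi$, the divergence is again at most $M\epsilon_0^2$, and
$$D=\epsilon_0k^{-1/2}(c^{-1}\psi\,\xi)_{k+H-1}.$$
The first $H$ coefficients of $\psi/c$ are $\alpha_0,\dots,\alpha_{H-1}$. Their squares sum to at least $n^{-1}\sum_{h\le H}\Gamma_h^2$, so we can take $v=\mu H^{2\kappa-1}$. ∎

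## V. Examples

The following are consequences of the theorems; we report no simulations. For each $H$, the parameter set is a small neighborhood of the stated system within the non-explosive class.

*Integrator chains.* Let $a=(1-z)^n$ with $n\ge2$, let $b=z$, and let $c=1$ be known. The coefficients $\binom{i+n-1}{n-1}$ of $\psi$ are strictly increasing, so the Eneström–Kakeya theorem gives $m_H=H-1$. The optimal regret is $\Omega(\log N)$ for $H\le2n$ and $\Theta(\log\log N)$ for $H\ge2n+1$. For the double integrator, the transition is at $H=5$.

*A stable plant.* Let $a=(1-0.9z)^2$, with $b$ and $c$ as above. The same theorem bounds the moduli of the zeros by $(H-1)/(0.9H)$. The optimal regret is therefore $\Omega(\log N)$ for $H\le4$ and $\Theta(\log\log N)$ for $5\le H\le9$. For all large $H$ it is $\Omega(\log N)$ again, since $\psi\to1/a$ uniformly on the closed disc.

*The marginally stable example of [9].* This system is minimal, with $n=3$ and $\kappa=2$, and the bound of [9] has order $H^9\log^7N$ up to logarithms in $H$. For large $H$, with both plant and noise model unknown, every learner with white inputs pays $\Omega(H^3\log N)$. Algorithm 1 attains the optimal order $H^2\log N$.

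## VI. Conclusion

We have shown that logarithmic regret is not a barrier in multi-step prediction once the learner may probe the system. With at least $2n$ zeros of the innovation filter inside the unit disc, the plant can be learned at total cost $\Theta(\log\log N)$. With fewer than $2n$ in the closed disc, the cost is at least logarithmic. The improvement requires probes of unbounded average power. Systems with several outputs, unknown order, and the borderline case in which zeros on the unit circle complete the count remain open.

## Appendix: Additional Details

### A. Proof of Lemma 2

The polynomials $\hat\psi$ have constant term $1$ and bounded coefficients, so their zeros stay away from the origin. Thus $g$ belongs to a compact set of real monic polynomials, with degrees between $2n$ and $H-1$ and zeros in $\mu\le|z|\le\varrho_0$. In particular, $|g(0)|\ge\mu$.

The size bound follows from $|h_t|\le M\varrho^{|t|}$ and $|\alpha_i|\le(i+1)^{n-1}$. The sequence $gp^\circ$ is an impulse at time $T+\deg g$, so causality gives $(g\phi^\circ)_t=0$ for $t\le T$.

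The matrix $\Lambda^{-2}\sum_{t\le T-H}\phi_t^\circ\phi_t^{\circ\mathsf T}$ depends only on $(\theta,g)$, and continuously so. It therefore suffices to show that it is nonsingular.

Let $v$ be a null vector, and let $q$ be the polynomial of degree below $2n$ with coefficient vector $S^{\mathsf T}v$. Then $qa^{-1}h$ vanishes on a left half-line, and so does $qh$. Hence $z^{\deg g}q/g$ is a Laurent polynomial. Since $g(0)\ne0$, it follows that $g$ divides $q$. As $\deg g\ge2n$, we get $q=0$, and so $v=0$. ∎

### B. Proof of Lemma 3

Fix a unit vector $v$. Both $v^{\mathsf T}\sigma$ and $v^{\mathsf T}X$ have the form $w=Qs+\chi''$. Here $\chi''$ depends only on $e$, and $Q$ is a real polynomial of bounded degree with $\mu\le|Q|\le M$.

Factor $Q=Q_1Q_2$, where $Q_1$ is monic and contains the zeros in $|z|\le1/2$. Since $|Q|\le3^{\deg Q}|Q_2(0)|$, we have $|Q_2(0)|\ge\mu$.

The anticausal inverse of $Q_1$ has $i$th coefficient at most $M(2/3)^i$. Let $R$ be its truncation to advances of at most $T/2$ steps. For $T<t\le3T/2$, put
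$$Z_t=(Q_2s)_t+(R\chi'')_t .$$
By admissibility, all signals grow at most polynomially almost surely, with a deterministic exponent. Hence $Z_t-(Rw)_t$ is exponentially small in $T$, uniformly in $v$. Young's inequality gives
$$\sum_{T<t\le3T/2}Z_t^2\le M\sum_{T<t\le2T}w_t^2+o(1).\tag{12}$$

Condition on the whole sequence $e$ and on the learner's seed. Since $\nu_t$ is chosen before $\xi_t$ is revealed, $Z_t$ equals $Q_2(0)\xi_t$ plus a function of $\xi_1,\dots,\xi_{t-1}$. Therefore
$$\mathbb E\big[\exp(-Z_t^2)\mid\xi_1,\dots,\xi_{t-1}\big]\le\big(1+2Q_2(0)^2\big)^{-1/2}.$$
Iterating and applying Markov's inequality gives $\mathbb P(\sum Z_t^2\le\mu T)\le\exp(-\mu T)$ for large $T$, with $\mu$ independent of $v$ and of the learner.

Take a union bound over a net of the unit sphere with mesh $T^{-\gamma'}$, and apply Borel–Cantelli. By (12), almost surely for large $T$, every point of the net has $\sum_{T<t\le2T}w_t^2\ge\mu T$. For sufficiently large $\gamma'$, polynomial growth extends this bound to all unit vectors with an error of $o(1)$. ∎
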